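# A Short Proof of Ranking Recovery in Mixed Membership Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the reference rankings of an approximately separable Mixed Membership Mallows Model (M4) can be recovered from pairwise comparisons, consistently and with polynomial sample and computational complexity. The proof treats the co-occurrence matrix as a Gram matrix and uses one bounded regression both to find the novel pairs and to estimate the rankings. Its separability condition is weaker than the original one, and its sample bound has a better dependence on the number of items. We also show that the original theorem is false as printed, in both its sample bound and its algorithm, so two corrections are unavoidable.

## 1 Introduction

We revisit the main guarantee for M4, Theorem 3 of [1], which also appears in [2]. In this model, each user answers pairwise comparisons according to a personal mixture of $K$ shared Mallows components. We prove the following.

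**Theorem 1 (Informal).** *Under the separability and rank hypotheses of [1], polynomially many users and polynomial time suffice to recover every reference ranking exactly, with high probability.*

The route in [1] estimates solid angles by random projections and controls their perturbation for both novel and non-novel pairs. It then groups nearby pairs and analyzes a separate regression. We instead select, $K$ times, the pair with the largest regression residual. One expansion of a squared norm shows that each selection finds a new component, and the same regression then gives the rankings. The whole proof is in Appendix A.

Our formal statement, Theorem 2, departs from the printed one in two ways. Section 4 shows that a change is needed in each place.

1. **The sample bound has a term independent of the number $N$ of comparisons per user.** The printed bound permits a single user when $N$ is large, and no estimator can meet it. Our extra term follows from the printed bound unless $N$ is extremely large.
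2. **The algorithm is different.** The random projection algorithm of [1] can be inconsistent under the printed separability condition. Theorem 3 proves that algorithm correct under a tightened condition.

For $Q\ge24$ items, our result covers the printed numerical constants. For $Q<24$, we obtain the printed sample bound only up to an absolute constant factor.

**Related Work:** Three lines of research bear on the argument.

*Mixed Membership Ranking Models:* The model, the co-occurrence statistic, the regression objective and the final rounding come from [1, 2]. We did not have the supplement of [1], so our comparison is with the argument outlined in its Section 3.2.

*Separable Topic Discovery:* Arora et al. [3] find anchor words greedily and then use regression. Random projections under exact separability are analyzed in [4]. Our Appendix C borrows the idea of counting the vertices of a planar shadow from analyses of the simplex method [5].

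*Successive Projection:* The closest proofs are those of Gillis and Vavasis [6] and Gillis [7]; see [8] for refinements. Our selection rule is a variant of theirs. We take from them the idea of bounding the residual of a mixture by the mixture of residuals and then using strict convexity. The analysis in [7] goes through a dozen lemmas. Applied directly in our geometry, its full-rank guarantee needs a separability error of order $\kappa^{3/2}$, where $\kappa\le1$ is defined below, whereas [1] allows order $\kappa$. Our change is to regress over an $\ell_1$ ball of radius $5/4$ in place of a span or a convex hull. This makes the noise bound immediate and gives order $\kappa$.

Table 1: The printed statement and its two corrections.

| Result | Detection | Separability condition | Status |
|---|---|---|---|
| [1, Theorem 3] | Random projections | Eq. (2) | False (Section 4) |
| Theorem 2 | Largest residual | Weaker than Eq. (2) | Proved in Appendix A |
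| Theorem 3 | Random projections | Stronger than Eq. (2) | Proved in Appendix C |

## 2 Mixed Membership Mallows Models

**Mallows Components.** There are $Q$ items and $W=Q(Q-1)$ ordered pairs. Component $k$ has a reference ranking $\sigma_k$ and a dispersion $\phi_k\le\phi<1$. It gives a ranking at Kendall distance $t$ from $\sigma_k$ a probability proportional to $\phi_k^t$. The entry $\beta_{(i,j),k}$ of the $W\times K$ *ranking matrix* is the probability that component $k$ puts $i$ before $j$.

**Proposition 1.** *If $i$ precedes $j$ in $\sigma_k$, then $\beta_{(j,i),k}\le\phi_k\beta_{(i,j),k}$. For $\phi_k>0$, equality holds exactly when $i,j$ are adjacent in $\sigma_k$. In particular, $\beta_{(i,j),k}-\beta_{(j,i),k}\ge(1-\phi)/2$.*

**Learning Problem.** Let $\mu$ be a distribution on unordered pairs, and put $B_{(i,j),k}=\mu_{ij}\beta_{(i,j),k}$. Each of $M$ users independently draws a probability vector $\theta_m$ from a prior. The user then makes $N\ge2$ independent comparisons, each with outcome $w$ with probability $(B\theta_m)_w$. Given $K$, we must recover $\sigma_1,\dots,\sigma_K$ up to relabeling.

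**Parameters.** As in [1], put
$$a=\mathbb E\theta,\qquad R=\mathbb E\theta\theta^\top,\qquad \bar R=\operatorname{diag}(a)^{-1}R\operatorname{diag}(a)^{-1},\qquad p=Ba.$$
Throughout, $R$ has full rank and $\eta=\min_wp_w>0$. The extreme eigenvalues of $\bar R$ are $\lambda_{\min},\lambda_{\max}$, and the least eigenvalue of $R$ is $\rho$. For a failure probability $\delta\in(0,1)$, write
$$\kappa=\frac{\lambda_{\min}}{\lambda_{\max}},\quad a_0=\frac{a_{\max}}{a_{\min}},\quad g=a_{\min}(1-\phi),\quad \Lambda=\log\frac{3W}\delta,\quad K_+=\max\{K,64\}.$$

Let $\bar B$ have rows $b_w$, where $b_{wk}=a_kB_{wk}/p_w$. Each $b_w$ is a probability vector. Let $y_1,\dots,y_K$ be the rows of $Y=\bar R\bar B^\top$. Their least solid angle, called $q_\wedge$ in [1], is
$$q=\min_k\Pr(y_kd>y_ld\text{ for all }l\ne k),$$
where $d$ is standard Gaussian.

## 3 Algorithm, Key Ideas, and Guarantees

### 3.1 Approximate Separability

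**Definition 1 ([1]).** For $\lambda\in[0,1)$, the matrix $\beta$ is *$\lambda$-approximately separable* if each $k$ has a *novel pair* $w_k$ with $\beta_{w_k,k}>0$ and $\beta_{w_k,l}\le\lambda\beta_{w_k,k}$ for all $l\ne k$.

Novel pairs lie near the vertices $e_k$ of the simplex:
$$1-b_{w_k,k}\le\varepsilon:=(K-1)a_0\lambda,\qquad\text{so}\qquad\|b_{w_k}-e_k\|_2\le\sqrt2\,\varepsilon.\tag{1}$$

The next fact is a version of [1, Lemma 1], and shows that separability is typical. The recovery proof does not use it.

**Proposition 2.** *Let the $\sigma_k$ be independent and uniform, and let $\lambda\in(0,1)$. If $Q-1\ge2^{K+2}K\phi/((1-\phi)\lambda)$, then $\beta$ is $\lambda$-approximately separable with probability at least $1-K\exp(-Q/2^{2K+1})$.*

From now on, $\beta$ is $\lambda$-approximately separable.

### 3.2 Novel Pair Detection by Bounded Regression

**Co-occurrence as a Gram Matrix.** Take two disjoint sets of $n=\lfloor N/2\rfloor$ comparisons from each user, with $W\times M$ count matrices $X,X'$. Define
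$$\hat p_w=\frac{\sum_mX_{wm}}{Mn},\quad \hat p'_v=\frac{\sum_mX'_{vm}}{Mn},\quad \hat C_{vw}=\frac{\sum_mX'_{vm}X_{wm}}{Mn^2},\quad \hat E_{vw}=\frac{\hat C_{vw}}{\hat p'_v\hat p_w}.$$
This $\hat E$ is the statistic of [1]. It estimates $E=\bar B\bar R\bar B^\top$, the Gram matrix of the $b_w$ for the inner product $\langle h,h'\rangle=h\bar Rh'^\top$. We write $\|\cdot\|$, without a subscript, for the associated norm.

Call the data *$\nu$-accurate* if $|\hat E_{vw}-E_{vw}|\le\nu$ and $|\hat p_w/p_w-1|\le\nu\eta$ for all $v,w$.

**Lemma 1 (Concentration).** *Let $0<\nu\eta\le1/20$. The data are $\nu$-accurate with probability at least $1-2\delta/3$ in either of these settings:*

*(a) we condition on $\theta_1,\dots,\theta_M$, take their empirical distribution as the prior, and have $MN\ge500\Lambda/(\eta^3\nu^2)$;*

*(b) we use the true prior and have $M\ge162\Lambda/(\eta^3\nu^2)$.*

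**Overall Algorithm.** Let $1_w$ be the unit row vector of the pair $w$. To *regress $w$ on a set $I$ of pairs* is to minimize
$$(1_w-x)\hat E(1_w-x)^\top\quad\text{over }x\in\mathbb R^W\text{ supported on }I\text{ with }\|x\|_1\le5/4.$$

> **Algorithm 1.**
>
> 1. Start with $I=\emptyset$. Repeat $K$ times: regress every pair on $I$, and add to $I$ a pair whose minimum is largest.
> 2. Regress every $w$ on the final set $I=\{u_1,\dots,u_K\}$. With $\hat x_{wk}$ the coefficient of $u_k$, put $\hat B_{wk}=\hat p_w\hat x_{wk}$.
> 3. In component $k$, give $i$ a win over $j$ if $\hat B_{(i,j),k}>\hat B_{(j,i),k}$. Sort the items by their numbers of wins.

The next two lemmas are deterministic. Both assume that $\varepsilon\le\kappa g/64$ and that the data are $\nu$-accurate with $\nu=\lambda_{\min}g/(25\sqrt{K_+})$.

**Lemma 2 (Detection).** *After relabeling, $b_{u_k,k}\ge1-g/5$ for every $k$.*

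**Lemma 3 (Recovery).** *Steps 2 and 3 return the reference rankings.*

**Computation and Sample Complexity.** The hypotheses printed in [1] are
$$\lambda\le\frac{\kappa gq}{8K^2a_0\sqrt{\log(W/q)}},\tag{2}$$
$$M\ge\max\left\{\frac{640W^2\Lambda}{N\eta^4(6\kappa/K)^2q^2},\ \frac{320W\Lambda}{N\eta^4\lambda_{\min}^2g^2}\right\},\tag{3}$$
together with $P\ge32\Lambda/q^2$ random projections. Our main theorem involves neither $q$ nor $P$.

**Theorem 2.** *Suppose that*
$$(K-1)a_0\lambda\le\kappa g/75.\tag{4}$$
*Then Algorithm 1 recovers all reference rankings consistently as $M\to\infty$. It fails with probability at most $\delta$ if*
$$M\ge\max\left\{\frac{3.5\cdot10^5K_+\Lambda}{N\eta^3\lambda_{\min}^2g^2},\ \frac{3\cdot10^4}{\rho}\log\frac{12K}\delta\right\}.\tag{5}$$
*On the same event, it uses $O((MN+W)K)$ arithmetic operations and at most $(K+1)W$ convex quadratic programs of size $O(K)$.*

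**Corollary 1.** *Condition (2) implies (4). Condition (3) implies the first bound in (5) if $Q\ge24$, and the second if $N\le\eta^{-4}/200$. In this range, which includes all $N\le W^4/200$, the printed hypotheses give the printed conclusion for Algorithm 1. For $Q<24$, the same holds after multiplying (3) by an absolute constant.*

## 4 Testing the Printed Statement

We call the algorithm of [1, 2] *RP*. It works as follows.

- Two pairs are *far* if their rows of $\hat E$ are at Euclidean distance at least $\zeta/2$. We read the extra factor 2 in the neighborhood test of [1, Algorithm 2] as a misprint, in agreement with its Eq. (5).
- A pair $w$ *scores* on a direction $d$ if $\hat E_wd\ge\hat E_vd$ for every $v$ far from $w$. Its score is the fraction of $P$ Gaussian directions on which it scores.
- Pairs are scanned by decreasing score. A pair is accepted if it is far from all those accepted before, until $K$ are accepted.
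- Steps 2 and 3 follow, with $x$ restricted to the probability simplex on $I$.

We take the regressions to be solved exactly and ties in the final sort to be broken at random.

**Proposition 3.** *(a) For each $\rho\in(0,1/3]$, there are two exactly separable models with this $\rho$ such that every estimator fails on one of them with probability at least $(1-\rho)^M/2$, whatever $N$ is.*

*(b) There is a model satisfying (2) on which, for every fixed $\zeta>0$, the success probability of RP has limit superior at most $1/2$ as $M,P\to\infty$.*

Part (a) refutes (3), which permits $M=1$ for large $N$. It also shows that a term of order $\rho^{-1}\log(1/\delta)$ is needed in (5). Part (b) shows that RP and condition (2) cannot both be kept. Theorem 2 keeps the condition, and the next theorem keeps the algorithm.

**Theorem 3.** *Let $K\ge2$, and let $s_-,s_+$ be the extreme singular values of $\bar B$. Suppose (2) holds with its right side multiplied by $s_-/(70s_+)$. Take $\zeta=s_-\lambda_{\min}g/3$ and $P\ge32\Lambda/q^2$. Then RP fails with probability at most $\delta$ once $M$ exceeds a fixed polynomial in $W,\Lambda,1/\eta,1/\lambda_{\min},1/g,1/q$.*

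## Appendix A: Proof of the Main Theorem

We use the elementary bounds $g,q\le1/K$ and
$$\lambda_{\min}\le K\le W\le1/\eta.$$
The first inequality in the display follows from $a^\top\bar Ra=1$ and $\|a\|_2^2\ge1/K$. The second holds because the novel pairs are distinct. Thus the $\nu$ of Lemmas 2 and 3 satisfies $\nu\le\lambda_{\min}g/200$ and $\nu\eta\le g/200$.

### A.1 Proof of Proposition 1

Exchanging $i$ and $j$ maps the rankings with $j$ before $i$ bijectively to those with $i$ before $j$. It lowers the distance to $\sigma_k$ by $1+2c$, where $c$ counts the items lying between $i$ and $j$ both in the ranking and in $\sigma_k$. This gives the inequality and its equality case. The two probabilities sum to one, so their difference is at least $(1-\phi)/(1+\phi)$. ∎

### A.2 Proof of Lemma 1

Let $Z$ be an average of $T$ independent $[0,1]$ variables, with mean $z$. Hoeffding's Theorem 1 [9] bounds either tail at $x$ by $e^{-T\,\mathrm{kl}(x\|z)}$, where kl is binary relative entropy. Since $\mathrm{kl}(x\|z)\ge(\sqrt x-\sqrt z)^2$, we have the standard bound
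$$\Pr(|\sqrt Z-\sqrt z|>t)\le2e^{-Tt^2}.$$

Put $C=BRB^\top$. In (a), given $X'$, the entry $\hat C_{vw}$ is such an average over the $T=Mn$ comparisons in $X$. Its conditional mean, $(Mn)^{-1}\sum_mX'_{vm}(B\theta_m)_w$, is such an average over the comparisons in $X'$, with mean $C_{vw}$. So are $\hat p_w$ and $\hat p'_w$, with mean $p_w$. In (b), all three statistics are averages over $T=M$ users.

Take $\omega=\nu\eta/9$ and $t=\omega\sqrt\eta$. Since $n\ge N/3$, both settings have $Tt^2\ge2\Lambda$. Except with probability $4W(W+1)e^{-2\Lambda}\le2\delta/3$, every $\sqrt{\hat C_{vw}}$ is within $2t$ of $\sqrt{C_{vw}}$, and every $\sqrt{\hat p_w/p_w}$ and $\sqrt{\hat p'_w/p_w}$ is within $\omega$ of 1.

Now $E_{vw}=C_{vw}/(p_vp_w)\le1/\eta$, so $s=\sqrt{\eta E_{vw}}\le1$, and
$$\frac{s-2\omega}{(1+\omega)^2}\le\sqrt{\eta\hat E_{vw}}\le\frac{s+2\omega}{(1-\omega)^2}.$$
As $\omega<0.01$, the middle term is within $4.1\omega$ of $s$. Hence $|\hat E_{vw}-E_{vw}|\le9\omega/\eta=\nu$. Also $|\hat p_w/p_w-1|\le3\omega\le\nu\eta$. ∎

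### A.3 Proof of Lemma 2

The case $K=1$ is trivial. Otherwise put $\tau=g/5\le1/10$. For the current $I$, let $\mathcal H$ be the convex set of all $x\bar B$ with $x$ feasible. It contains 0 and grows with $I$. Since $\|1_w-x\|_1\le9/4$, the regression minimum for $w$ is within $81\nu/16$ of $\operatorname{dist}(b_w,\mathcal H)^2$.

We show by induction that $I=\{u_k:k\in S\}$ for a set $S$ of components, with
$$b_{u_k,k}\ge1-\tau,\qquad\operatorname{dist}(e_k,\mathcal H)\le\tfrac14\sqrt{\lambda_{\min}}\qquad(k\in S).\tag{6}$$
Assume this with $|S|<K$. Let $h_l$ be the point of $\mathcal H$ nearest to $e_l$, and put $r_l=e_l-h_l$ and $F=\max_l\|r_l\|^2\le\lambda_{\max}$.

*The residuals are separated.* We claim that
$$F-\langle r_l,r_{l'}\rangle\ge\lambda_{\min}/2\qquad\text{unless }l=l'\notin S.\tag{7}$$
For a point of $\mathcal H$, every coordinate outside $S$ has absolute value at most $5\tau/4\le1/8$. In particular, $\sqrt F\ge\frac78\sqrt{\lambda_{\min}}$.

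If either index is in $S$, then (6) and Cauchy–Schwarz bound the left side of (7) below by $\frac78(\frac78-\frac14)\lambda_{\min}$. If the indices are distinct and outside $S$, then $r_l-r_{l'}$ has two coordinates of size at least $3/4$. The left side is then at least $\frac12\|r_l-r_{l'}\|^2\ge\frac9{16}\lambda_{\min}$. This proves (7). In the excluded case the left side is nonnegative.

*The next pair finds a new component.* Let $u$ be the next pair selected, and put $b=b_u$ and $\bar r=\sum_lb_lr_l$. Since $b-\bar r\in\mathcal H$, we have $\operatorname{dist}(b,\mathcal H)\le\|\bar r\|$. By (1), some novel pair has squared distance from $\mathcal H$ at least
$$F-2\varepsilon\sqrt{2\lambda_{\max}F}\ge F-3\varepsilon\lambda_{\max}.$$
The selection rule therefore gives
$$F-\|\bar r\|^2\le3\varepsilon\lambda_{\max}+\tfrac{81}8\nu\le\left(\tfrac3{64}+\tfrac{81}{1600}\right)g\lambda_{\min}\le\tfrac\tau2\lambda_{\min}.\tag{8}$$
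Expanding the square and using (7),
$$F-\|\bar r\|^2=\sum_{l,l'}b_lb_{l'}\big(F-\langle r_l,r_{l'}\rangle\big)\ge\frac{\lambda_{\min}}2\Big(1-\sum_{l\notin S}b_l^2\Big).$$
So $\sum_{l\notin S}b_l^2\ge1-\tau$, and some $k\notin S$ has $b_k\ge1-\tau$. Set $u_k=u$.

*Its vertex is now close to $\mathcal H$.* The variance identity and (8) give
$$b_k\|r_k-\bar r\|^2\le\sum_lb_l\|r_l\|^2-\|\bar r\|^2\le\lambda_{\min}/20.$$
Thus $e_k$ is within $\sqrt{\lambda_{\min}/18}$ of the point
$$e_k-(r_k-\bar r)=b+\sum_{l\ne k}b_l(h_k-h_l).$$
This point is a combination of selected rows whose coefficients have $\ell_1$ norm at most $1+2\tau\cdot\frac54\le\frac54$. It lies in the new $\mathcal H$, which completes the induction. ∎

### A.4 Proof of Lemma 3

Let $G$ have rows $b_{u_1},\dots,b_{u_K}$, and take $\tau$ as above, with $\tau=0$ if $K=1$. Lemma 2 gives $\|zG-z\|_1\le2\tau\|z\|_1$ for every $z$. Hence $G$ is invertible and
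$$\|z\|_1\le\tfrac54\|zG\|_1.\tag{9}$$

Fix $w$, and identify vectors supported on $I$ with vectors in $\mathbb R^K$. By (9), the exact solution $x^*=b_wG^{-1}$ is feasible. Put
$$f=1_w-\hat x_w,\quad f^*=1_w-x^*,\quad z=f-f^*,\quad h=zG=b_w-\hat x_wG,\quad \Xi=\hat E-E.$$
Then $f\bar B=h$ and $f^*\bar B=0$. Optimality of $\hat x_w$ and (9) yield
$$\lambda_{\min}\|h\|_2^2\le fEf^\top\le f^*\Xi f^{*\top}-f\Xi f^\top=-z\Xi f^\top-f^*\Xi z^\top\le\tfrac92\nu\|z\|_1\le\tfrac{45}8\nu\sqrt K\|h\|_2.$$
So $\|h\|_2\le0.225g$. Each coordinate of $\hat x_wG-\hat x_w$ has size at most $5\tau/4\le g/4$. Therefore
$$|\hat x_{wk}-b_{wk}|\le0.475g.\tag{10}$$

Since $|\hat p_w/p_w-1|\le g/200$ and $|\hat x_{wk}|\le5/4$, it follows that $|\hat B_{wk}-a_kB_{wk}|<p_wg/2$. The errors for $(i,j)$ and $(j,i)$ total less than $\mu_{ij}g/2$, because $p_{(i,j)}+p_{(j,i)}=\mu_{ij}$. By Proposition 1, the gap between $a_kB_{(i,j),k}$ and $a_kB_{(j,i),k}$ is at least $\mu_{ij}g/2$. Every win is thus assigned correctly, and sorting returns $\sigma_k$. ∎

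### A.5 Proof of Theorem 2

We use the matrix Chernoff bound [10, Theorem 1.1] in the following form. Take $M$ i.i.d. positive semidefinite $D\times D$ matrices with mean the identity and norm at most $1/\rho$. For $0<s<1$, their average has an eigenvalue outside $[1-s,1+s]$ with probability at most $2De^{-M\rho s^2/3}$.

Apply this with $s=0.01$ to the block diagonal matrices
$$R^{-1/2}\theta_m\theta_m^\top R^{-1/2}\ \oplus\ \operatorname{diag}(\theta_{mk}/a_k).$$
The norm bound holds because $\|\theta_m\|_2\le1$ and $\rho\le R_{kk}\le a_k$. By (5), except with probability $\delta/3$, the empirical moments $a^\circ,R^\circ$ satisfy
$$0.99a\le a^\circ\le1.01a,\qquad0.99R\preceq R^\circ\preceq1.01R.$$

Condition on such weights and use their empirical distribution as the prior. This multiplies $\eta$ and $g$ by at least $0.99$, and $\lambda_{\min}$ by at least $0.99/1.01^2$. It multiplies $\lambda_{\max}$ by at most $1.01/0.99^2$, and $a_0$ by at most $1.01/0.99$. So $\kappa g/a_0$ is multiplied by at least $0.91$, and $\eta^3\lambda_{\min}^2g^2$ by at least $1/1.12$.

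For the empirical prior, (4) therefore gives $\varepsilon\le\kappa g/64$. Since $500\cdot25^2\cdot1.12=3.5\cdot10^5$, condition (5) gives the hypothesis of Lemma 1(a) with the $\nu$ of Lemmas 2 and 3. Those lemmas yield exact recovery, with total failure probability at most $\delta$. For fixed $N$, (5) allows $\delta$ to decay exponentially in $M$, which proves consistency.

The algorithm reads only the diagonal and $K$ rows and columns of $\hat E$. Each costs $O(MN+W)$ operations. For $z$ supported on $I$, (9) and $\nu\le\lambda_{\min}/(200K)$ give
$$z\hat Ez^\top\ge\left(\frac{16\lambda_{\min}}{25K}-\nu\right)\|z\|_1^2\ge0.$$
So all the programs are convex on this event. The algorithm may stop if it meets a nonconvex program or a zero denominator. ∎

### A.6 Proof of Corollary 1

Condition (4) is trivial for $K=1$. For $K\ge2$, condition (2) and $q\le1/K$ give
$$(K-1)a_0\lambda\le\frac{(K-1)\kappa g}{8K^3\sqrt{\log4}}\le\frac{\kappa g}{75}.$$

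The second term of (3) dominates the first term of (5) when $320W^2\ge3.5\cdot10^5K_+$. For $K\ge3$, two novel pairs cannot be reverses of each other, since a third component would give them total probability at most $2\lambda<1$. So $Q\ge24$ gives $K_+\le W/2$ and $W\ge552$, which suffices. For $Q<24$, both $W$ and $K$ are bounded.

Finally, $\rho\ge a_{\min}^2\lambda_{\min}$ and $\lambda_{\min}\le W$, so (3) gives $M\ge320\Lambda/(N\eta^4\rho)$. Since $\log(12K/\delta)\le2\Lambda$, the second bound in (5) follows when $N\eta^4\le1/200$. ∎

## Appendix B: Proof of Proposition 2

Generate the rankings by giving each item $K$ independent uniform scores. Count the pairs $(i,j)$ with $i$ before $j$ in $\sigma_k$ only. The count has mean $W2^{-K}$, and changing one item's scores changes it by at most $Q-1$. By the bounded differences inequality, it exceeds $W2^{-K-1}$ except with probability $\exp(-Q/2^{2K+1})$.

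The inversion table of a Mallows ranking consists of $Q$ truncated geometric variables. Its expected distance from the reference ranking is therefore at most $Q\phi/(1-\phi)$. So at most $2KQ\phi/((1-\phi)\lambda)\le W2^{-K-1}$ pairs are inverted with probability above $\lambda/2$ by some component.

Some counted pair $w$ is not among these. It has $\beta_{wk}\ge1/2$ and $\beta_{wl}\le\lambda/2$ for $l\ne k$. A union bound over $k$ finishes the proof. ∎

## Appendix C: Proof of Theorem 3

Put
$$r=\zeta/2,\quad L=\log(W/q),\quad \xi=\frac{rq}{32K\sqrt L},\quad \nu=\min\left\{\frac{\lambda_{\min}g^2}{400},\frac{\xi}{2\sqrt W}\right\}.$$
By (1), $\|\bar Bz\|_\infty\ge(1-2\varepsilon)\|z\|_\infty$, so $s_-\ge1/(2\sqrt K)$. Lemma 1(b) thus gives $\nu$-accurate data with polynomially many users. Fix such data. Then $\|\hat E_w-E_w\|_2\le\xi/2$. The hypothesis gives $\|E_{w_k}-y_k\|_2\le\sqrt2\,\varepsilon\lambda_{\max}s_+\le\xi/2$.

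*Distant near-maximizers are rare.* Let $y(d)$ be the vertex maximizing $y_kd$. For $\alpha,r'>0$, we claim that
$$\Pr\big(\exists v:\ \|y(d)-E_v\|_2\ge r',\ (y(d)-E_v)d\le\alpha\big)\le K\alpha/r'.\tag{11}$$
Given such $d$ and $v$, an independent Gaussian $d'$ has $|(y(d)-E_v)d'|>2r'/3$ with probability above $1/2$. Since $E_v$ lies in the convex hull of the $y_k$, the maximizing vertex for $d\cos s+d'\sin s$ then changes within $|s|\le t$, where $\tan t=3\alpha/(2r')$.

Around the whole circle the maximizer changes at most $K$ times. By rotational invariance, a change in this arc has probability at most $Kt/\pi$. The probability in (11) is thus at most $2Kt/\pi\le K\alpha/r'$.

*Novel pairs usually score.* Call $d$ a *miss* if $y(d)=y_k$ but $w_k$ does not score. Except with probability $We^{-9L/2}\le q/20$, all the numbers $(\hat E_v-E_v)d$ and $(y_k-\hat E_{w_k})d$ are at most $3\sqrt L\xi$. A miss then implies the event in (11), with $\alpha=6\sqrt L\xi$ and $r'=15r/16$. So a miss has probability at most $q/20+q/5=q/4$.

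By Hoeffding's inequality, except with probability $(K+1)e^{-Pq^2/18}\le\delta/3$, the fraction $\hat m$ of misses is below $5q/12$ and each $y_k$ is the maximizer on a fraction above $5q/6$. Each $w_k$ then has score above $\hat m$, and these $K$ scores sum to at least $1-\hat m$.

*Counting.* Continue the scan through all pairs. Accepted pairs are mutually far, so almost surely at most one scores on each direction. Their scores sum to at most 1.

Each $w_k$ is within $r$ of an accepted pair $u_k$, possibly itself, whose score is at least as large. The $u_k$ are distinct, since $\|y_k-y_l\|_2\ge\sqrt2s_-\lambda_{\min}>2r+2\xi$. Any other accepted pair therefore has score at most $\hat m$. So the $u_k$ are the first $K$ pairs accepted.

*Regression.* We have $\|(b_{u_k}-e_k)Y\|_2\le r+2\xi\le6r/5$, and $\|hY\|_2\ge s_-\sqrt{\lambda_{\min}}\|h\|$ for every $h$. Thus $\|b_{u_k}-e_k\|\le\sqrt{\lambda_{\min}}\,g/5$.

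Define $G$ as in A.4. On the simplex, the objective is within $4\nu$ of $\|b_w-xG\|^2$. Comparison with $x=b_w$ gives
$$\|b_w-\hat x_wG\|_2^2\le g^2/25+8\nu/\lambda_{\min}\le g^2/16.$$
The entries of $G$ differ from those of the identity by at most $g/5$. Hence (10) holds, and the last paragraph of A.4 applies. ∎

## Appendix D: Proof of Proposition 3

Take $K=3$, $Q\ge6$ and $\mu$ uniform. Listing items from first to last, let
$$\sigma_1=(1,2,4,3,5,\dots,Q),\quad\sigma_2=(2,1,3,4,5,\dots,Q),\quad\sigma_3=(Q,\dots,1).$$

**Part (a).** Set all dispersions to 0. Give $e_1,e_2,e_3$ prior masses $(1-\rho)/2,\ \rho,\ (1-\rho)/2$. In the second model, replace $\sigma_2$ by $(1,2,3,4,6,5,7,\dots,Q)$.

Both models have $\eta>0$. Their exactly novel pairs include $(1,2),(3,4),(3,1)$ and $(5,6),(3,4),(3,1)$, respectively. With probability $(1-\rho)^M$, no user belongs to component 2. The data then have the same law in both models, while the correct answers differ. ∎

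**Part (b).** Use the uniform prior on $e_1,e_2,e_3$, so that $\bar R$ is 3 times the identity. Put $\phi_1=\phi_2=0$, $\phi_3=1/\log Q$ and $x=\phi_3/(1+\phi_3)$. By Proposition 1, the rows of $\beta$ are as follows, with $0<x_{ij}\le x$ and equality exactly for adjacent items.

| Name | Pair | Row of $\beta$ |
|---|---|---|
| $A_1$ | $(1,2)$ | $(1,0,x)$ |
| $A_2$ | $(3,4)$ | $(0,1,x)$ |
| $F_1$ | $(4,3)$ | $(1,0,1-x)$ |
| $F_2$ | $(2,1)$ | $(0,1,1-x)$ |
| type $T$ | other $(i,j)$, $i<j$ | $(1,1,x_{ij})$ |
| $V$ | other $(j,i)$, $i<j$ | $(0,0,1-x_{ij})$ |

*Geometry.* Use the same names for the corresponding rows of $E$. By symmetry, the triangle $y_1y_2y_3$ is isosceles with apex $V=y_3$. Its base has length at most 6, and its height is $H\ge3\sqrt{W/2-2}$. As $Q\to\infty$, its solid angles tend to $1/4,1/4,1/2$. The right side of (2) is then of order $1/\sqrt{\log Q}$, so $\lambda=x$ satisfies (2) for large $Q$.

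The points $A_i$ and $F_i$ lie on the edge $y_iV$, at heights $Hx/(1+x)$ and $H(1-x)/(2-x)$. The points of type $T$ lie on the axis. Let $T_0\ne T_1$ be the lowest and highest of them. The height of $T_1$ is $Hx/(2+x)$, which is below that of $A_i$ by at least $Hx/6\to\infty$.

Fix a large $Q$, put $r=\zeta/2$, and let $M,P\to\infty$. The remaining statements hold with probability tending to one. We use the planar fact that a point $Z$ beats both $U$ and $U'$ in a random direction with probability $(\pi-\angle UZU')/(2\pi)$. If RP accepts fewer than three pairs, it fails. Otherwise it accepts three distinct points.

*Some extreme point of the accepted triple has type $T$ or $F$.* If not, the triple is $\{A_1,A_2,V\}$ or $\{A_i,F_i,V\}$. In the latter case $F_i$ lies between two points far from it, so its score tends to 0.

Every $T$ is farther from $V$ than $A_i$ is. It is therefore enough to find a $T$ that outscores the accepted $A$'s, since that $T$ would have been accepted. There are two cases.

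- Suppose $T_0$ is far from each accepted $A_i$. This holds for the triple $\{A_1,A_2,V\}$, where $r\le6$. Such an $A_i$ must beat both $T_0$ and $V$, so its score is near 0 for large $Q$. The point $T_0$ beats every other point with probability near $1/2$.
- Otherwise the triple is $\{A_i,F_i,V\}$ and $\|T_0-A_i\|_2\le r\le\|A_i-F_i\|_2$. Only $F_1,F_2,V$ can be far from $T_1$, and beating both $F$'s implies beating $V$. Both $F$'s are far from $A_i$. So it suffices to show $\angle F_1A_iF_2>\angle F_1T_1F_2$. The circle through $F_1,T_1,F_2$ has lowest point $T_1$ and diameter $D\ge H/3$. The point $A_i$ is within 3 of the axis and is above $T_1$ by some $h\in[Hx/6,Hx]$. For large $Q$ we have $9<h(D-h)$, so $A_i$ is inside the circle. This gives the angle inequality.

*The output fails.* Let $u$ be such an extreme point. In the regression of $u$, write $1_u-x'=s(1_u-x'')$, where $x'$ is feasible and $x''$ is a probability vector on the other two accepted pairs. The objective is $s^2$ times a positive quantity, so the unique minimizer is $1_u$. Thus $u$ is declared a win in at most one component. But every pair of type $T$ or $F$ is a win in two reference rankings.

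If the win counts in a component are all distinct, they are $Q-1,\dots,0$, and the declared wins agree with the sorted order. The output is therefore either wrong or depends on a tie in the final sort. In the latter case it is correct with probability at most $1/2$. ∎
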